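# When Do Safety-Biased Natural Gradients Solve Hard-Constrained MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The idealised form of Safety-Biased Trust Region Policy Optimisation (SB-TRPO) converges to the best zero-cost policy of a finite MDP, but its gradient-based form has only a local guarantee. We analyse the gradient-based form globally, for tabular softmax policies and exact gradients. For every safety bias below one, with or without Fisher damping, it can converge to a policy that is unsafe with probability one. More generally, every rule that mixes normalised reward and cost steps as a continuous function of their angle fails on some finite MDP. For undamped natural gradients, we characterise the sequences of reward and cost weights that succeed on all finite MDPs, and obtain a one-line repair of SB-TRPO. Finally, we determine how fast safety and reward can be attained together, uniformly over start states. For each $p\in(0,1)$, an explicit schedule stays in the KL trust region and has last-iterate reward gap $\tilde O(k^{-p})$ and cost gap $\exp(-\Omega(k^{1-p}))$, independently of the number of states. No weighting of the two natural gradients improves this trade-off between the exponents.

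## 1 Introduction

A hard safety constraint asks a reinforcement learning (RL) agent to avoid unsafe events almost surely. With non-negative costs, this is a constrained Markov decision process (CMDP) with cost threshold zero. Wagner, Kanwar and Ong (2025) propose SB-TRPO for this setting. Each update secures a fraction $\beta$ of the best cost decrease available in a trust region, and uses the remaining freedom for reward.

**Limitations of Existing Guarantees.** Wagner et al. prove asymptotic optimality for an idealised update, which optimises the true returns over the whole trust region. The algorithm they run instead combines two natural gradients, and for it they prove one-step improvement. This leaves open whether it reaches a safe policy at all. Last-iterate theory for CMDPs does not settle the question. It typically requires a strictly feasible policy (Slater's condition), and none exists at threshold zero.

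**Our Approach.** With softmax policies, every undamped method of this kind adds some multiple of the reward advantage to the logits and subtracts some multiple of the cost advantage. We study the *cumulative* weights. Their growth controls the last iterate however large the individual steps are. This matters because normalised steps can grow without bound as the cost vanishes.

**Contributions.** For tabular softmax policies and exact gradients, we prove the following.

- **Failure of Angle-Based Rules.** SB-TRPO can converge to an almost surely unsafe policy for every $\beta<1$. Every continuous angle-based rule is either unsafe or reward-suboptimal on some finite MDP (Theorem 1).
- **Characterisation and Repair.** Without damping, three growth conditions on the weights are necessary and sufficient for optimality on all finite MDPs (Theorem 2). A diverging floor on SB-TRPO's implicit multiplier gives it the guarantee of the idealised update, with its trust region and line search unchanged (Theorem 3).
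- **Matching Rates.** Without damping, we give last-iterate rates that need no Slater condition, coverage assumption or action gap (Theorem 4). For errors measured uniformly over start states, their exponents are optimal amongst weighted natural gradient methods (Theorem 5).

## 2 Related Work

**Primal–Dual and Switching Methods.** Natural policy gradient (NPG) primal–dual methods (Ding et al., 2020) and CRPO (Xu et al., 2021) have $O(k^{-1/2})$ guarantees for averaged or sampled iterates. The last-iterate guarantees of Ding et al. (2023), Lu et al. (2026) and Tran et al. (2026) assume Slater's condition. We know of no earlier single-loop trust-region method for threshold zero whose last iterate is asymptotically optimal with super-polynomial, instance-independent cost decay.

**Lexicographic and Bilevel Optimisation.** Skalse et al. (2022) give asymptotic guarantees for multi-timescale lexicographic RL. Dynamic barrier methods (Gong et al., 2021; Cao et al., 2025) also reserve part of each step for the primary objective. Slowly vanishing weights on the secondary objective are classical in convex optimisation (Cabot, 2005; Solodov, 2007), where they give polynomial trade-offs between the two levels (Kaushik and Yousefian, 2021). The first two conditions of Theorem 2 are analogues of those classical requirements.

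**Natural Policy Gradients.** Unconstrained NPG converges geometrically with growing step sizes (Xiao, 2022; Johnson et al., 2023). Theorem 5 shows that hard constraints rule out a uniform guarantee of this kind. We use the telescoping argument and improvement lemma of Agarwal et al. (2021). Our last-iterate bound is a discrete counterpart of the central-path property of NPG flows (Müller and Çaycı, 2024). Lemma 2 combines the contraction argument of Tsitsiklis (2002) with the error averaging studied by Vieillard et al. (2020).

## 3 Problem Formulation

Consider an MDP with countable state space $\mathcal S$, finite action space $\mathcal A$, kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Reward and cost are functions $r,c:\mathcal S\times\mathcal A\to[0,1]$. Put $H=1/(1-\gamma)$.

For a signal $f$, write $V_f^\pi$, $Q_f^\pi$ and $A_f^\pi$ for its value, action-value and advantage functions, and $J_f(\pi)=\mathbb E_\rho V_f^\pi$. A superscript $k$ refers to the iterate $\pi_k$, whose normalised discounted state occupancy is $d_k$. The goal is

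$$
J_r^*=\max_\pi J_r(\pi)\quad\text{s.t.}\quad J_c(\pi)=J_c^*:=\min_{\pi'}J_c(\pi').
$$

When $J_c^*=0$, the constraint is almost-sure safety. A run is *asymptotically optimal* if $J_c(\pi_k)\to J_c^*$ and $J_r(\pi_k)\to J_r^*$.

Let $V_c^*$ be the minimal cost value and $A_c^*=Q_c^*-V_c^*\ge0$. Call an action *cost-optimal* if its $A_c^*$ is zero. A policy is feasible exactly when it almost surely uses only such actions. Let $V_r^*$ be the optimal reward value with these actions, and let $\pi^*$ attain both $V_r^*$ and $V_c^*$. The excess cost of an iterate is $u_k=V_c^k-V_c^*\ge0$.

**Weighted Natural Gradients.** For tabular softmax policies, the natural gradient of $J_f$ is proportional to $A_f^\pi$, up to state-wise constants (Agarwal et al., 2021). Any non-negative combination of reward ascent and cost descent therefore has the form

$$
\pi_{k+1}(a\mid s)\ \propto\ \pi_k(a\mid s)\exp\big(\alpha_kQ_r^k(s,a)-\lambda_kQ_c^k(s,a)\big),\qquad\alpha_k,\lambda_k\ge0.\tag{NPG}
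$$

The initial policy has full support. We write $\bar\alpha_k=\sum_{j<k}\alpha_j$ and $\bar\lambda_k=\sum_{j<k}\lambda_j$.

**SB-TRPO.** Here the MDP is finite and unreachable states are discarded. Let $\langle X,Y\rangle_k=\mathbb E_{s\sim d_k,a\sim\pi_k}[XY]$ and $\sigma_f=\|A_f^k\|_k$. We assume $\sigma_r,\sigma_c>0$, which excludes only objectives on which all policies agree. The two trust-region steps and the cosine of their angle are

$$
\Delta_r=\sqrt{2\delta}\,\frac{A_r^k}{\sigma_r},\qquad
\Delta_c=-\sqrt{2\delta}\,\frac{A_c^k}{\sigma_c},\qquad
\chi=-\frac{\langle A_r^k,A_c^k\rangle_k}{\sigma_r\sigma_c}.
$$

SB-TRPO adds $\eta\Delta$ to the logits, where $\Delta=(1-\mu)\Delta_r+\mu\Delta_c$ and

$$
\mu=\mu_\beta(\chi)=\frac{\beta-\chi}{1-\chi}\ \text{ if }\chi<\beta,\qquad\mu_\beta(\chi)=0\ \text{ otherwise}.
$$

Every $\mu\in[\mu_\beta(\chi),1]$ gives

$$
\|\Delta\|_k\le\sqrt{2\delta},\qquad\langle A_c^k,\Delta\rangle_k\le-\beta\sqrt{2\delta}\,\sigma_c.\tag{1}
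$$

For a fixed $q\in(0,1)$, the line search takes the first $\eta\in\{1,q,q^2,\dots\}$ whose trial policy $\pi'$ satisfies

$$
\mathbb E_{s\sim d_k}D_{\rm KL}\big(\pi_k(\cdot\mid s)\,\|\,\pi'(\cdot\mid s)\big)\le\delta,\qquad
\mathbb E_{s\sim d_k,\,a\sim\pi'}A_c^k(s,a)\le0.\tag{2}
$$

Starting the search at $q$ changes nothing below.

**Discussion.** Wagner et al. use signals that depend only on the state, which is a special case of ours. Our examples can be put in that form by routing each action through a state that carries its signal.

## 4 Method

We first show why angle-based rules fail, then identify the weights that succeed, and finally repair the algorithm.

### 4.1 Angle-Based Updates

An *angle-based rule* uses the direction $(1-\mu(\chi))\Delta_r+\mu(\chi)\Delta_c$ for some function $\mu:[-1,1]\to[0,1]$. Such rules are attractive because they do not depend on the units of reward or cost. They include SB-TRPO, fixed mixtures of normalised gradients, and the recovery step of CPO (Achiam et al., 2017). In this subsection only, we also allow the Fisher matrix $F$ to be replaced by a damped matrix $F+\kappa I$.

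**Theorem 1 (Failure of Angle-Based Rules).** *Fix $\gamma$, $\delta>0$, $\kappa\ge0$ and a rule $\mu$ that is continuous at $0$. There is a finite MDP with deterministic transitions, costs in $\{0,1\}$ and $J_c^*=0$ on which the following holds, from the uniform policy and for any step sizes $\eta_k\in[0,1]$.*

1. *If $\mu(0)<1$, every iterate violates safety with probability at least $1/2$. This probability tends to $1$ if $\sum_k\eta_k=\infty$. It also tends to $1$ for SB-TRPO with $\beta\in(0,1)$ and line search (2).*
2. *If $\mu(0)=1$, then $J_r(\pi_k)=J_r^*/2<J_r^*$ for all $k$.*

*Proof sketch.* See Appendix A.2 for details. Take one decision where an unsafe action earns reward, and many decisions that affect only cost. The latter dominate $\sigma_c$, so normalisation makes the cost step weaker than the reward step at the tempting decision. The unsafe action gains probability, which keeps that decision's share of $\sigma_c$ small. ∎

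This is consistent with the local guarantee of Wagner et al. Every SB-TRPO direction does reduce the cost, but the whole reduction comes from the decisions without temptation.

### 4.2 Asymptotically Optimal Weights

**Example 1.** For $h,m\in[0,1]$ and $\xi\in(0,1]$, let $G(h,m,\xi)$ have an initial state $s_0$, a state $s_1$ and a sink.

- Action $0$ leads to the sink, with no reward or cost.
- At $s_0$, action $1$ earns $\gamma h$ and leads to $s_1$.
- At $s_1$, action $1$ earns $m$, costs $\xi$ and leads to the sink.

The optimal safe policy enters $s_1$ and then declines the temptation. For $m=0$, this is a rescaling of the example that Wagner et al. use against CPO.

This three-state family contains every obstruction.

**Theorem 2 (Characterisation).** *For non-negative sequences $(\alpha_k)$ and $(\lambda_k)$, the following are equivalent.*

1. *(NPG) is asymptotically optimal on every finite MDP, from every full-support policy.*
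2. *(NPG) is asymptotically optimal on every $G(h,m,\xi)$, from the uniform policy.*
3. *The weights satisfy*
$$
\bar\alpha_k\to\infty,\qquad\frac{\bar\lambda_k}{\bar\alpha_k}\to\infty,\qquad
\sum_{j<k}\lambda_je^{-\varepsilon\bar\lambda_j}=o(\bar\alpha_k)\quad\text{for every }\varepsilon>0.\tag{3}
$$

*Proof sketch.* See Appendix A.3. Averaged value functions satisfy an approximate contraction for arbitrary step sizes. Applied to the cost, this shows that actions which are not cost-optimal vanish exponentially in $\bar\lambda_k$. Until then, they make cost-optimal actions upstream look costly. The last condition says that reward outweighs this accumulated penalty. The same contraction then applies to the reward. ∎

No upper bound or monotonicity is imposed on individual steps. Sufficiency concerns only the realised weights, so it also covers adaptive choices. It tolerates sampling noise too.

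**Corollary 1 (Fixed Batches).** *In a finite MDP, replace $Q_r^k$ and $Q_c^k$ at every state–action pair by conditionally unbiased estimates in $[0,H]$. If deterministic weights satisfy (3) and $\log k\sum_{j<k}(\alpha_j+\lambda_j)^2=o(\bar\alpha_k^2)$, then (NPG) is almost surely asymptotically optimal.*

For instance, one may take $\lambda_k=1$ and $\alpha_k=(k+1)^{-1/3}$, with one geometrically stopped rollout per pair and iteration.

### 4.3 Practical Algorithm

SB-TRPO has the implicit multiplier $\lambda_k/\alpha_k=\mu\sigma_r/((1-\mu)\sigma_c)$, which stays bounded in the example behind Theorem 1. We impose a floor $M_k\ge0$ on it. Only line 2 differs from the original method.

> **Algorithm 1: SB-TRPO with a multiplier floor.** For $k=0,1,\dots$:
> 1. Compute $\Delta_r,\Delta_c,\sigma_r,\sigma_c$ and $\chi$.
> 2. Set $\mu=\max\big\{\mu_\beta(\chi),\ M_k\sigma_c/(\sigma_r+M_k\sigma_c)\big\}$.
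> 3. Set $\Delta=(1-\mu)\Delta_r+\mu\Delta_c$.
> 4. Choose $\eta$ by the line search (2) and add $\eta\Delta$ to the logits.

**Theorem 3 (Asymptotic Optimality).** *Run Algorithm 1 on a finite MDP with exact, undamped natural gradients, any $\beta\in(0,1)$ and $\delta>0$, and floors $M_k\le e^{o(k)}$. If $M_k\to\infty$, the run is asymptotically optimal. Moreover, for some $\varepsilon>0$ depending on the run and all large $k$,*

$$
J_c(\pi_k)-J_c^*\le e^{-\omega(k)},\qquad|J_r(\pi_k)-J_r^*|\le e^{-\varepsilon k}.
$$

*The same conclusions hold for unmodified SB-TRPO on any run with $\bar\lambda_k/\bar\alpha_k\to\infty$.*

*Proof sketch.* See Appendix A.4. The floor makes the cost converge. Two dangers remain: the line search might shrink the reward weights to a summable sequence, and cost steps of size $1/\sigma_c$ might erase useful actions. Both are excluded by showing that the on-policy excess cost is eventually $O(\sigma_c^2)$. ∎

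The floor may diverge arbitrarily slowly. Multiplying it by the initial value of $\sigma_r/\sigma_c$ keeps the algorithm independent of units.

## 5 Convergence Rates

The rates in Theorem 3 begin after a time that depends on the MDP. We now ask what can be guaranteed at every iterate, in every MDP and from every start state. Define the reward gap and cost gap

$$
e_k=\sup_s\big(V_r^*(s)-V_r^k(s)\big),\qquad v_k=\sup_su_k(s).
$$

The reward gap is one-sided, since a slightly unsafe policy may earn more than $V_r^*$.

### 5.1 A Vanishing Safety Bias

Fix $p\in(0,1)$ and $\delta\in(0,1]$, and put $L(t)=1+\log(|\mathcal A|t)$. Choose an integer $k_0\ge2$ such that $14HL(t)\le\delta t^p$ for all $t\ge k_0$. With $t_k=k+k_0$, set

$$
\beta_k=t_k^{-p},\qquad
\alpha_k=\frac{\delta}{8H}\big(t_{k+1}^p-t_k^p\big),\qquad
\lambda_0=\beta_0,\qquad\lambda_k=\frac{\lambda_{k-1}}{1-\beta_k}.\tag{4}
$$

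**Theorem 4 (Uniform Last-Iterate Rates).** *In any MDP of Section 3, run (NPG) from the uniform policy with weights (4). Then $D_{\rm KL}(\pi_k(\cdot\mid s)\|\pi_{k+1}(\cdot\mid s))\le\delta$ for all $k$ and $s$. For all $k\ge1$,*

$$
v_k\le k_0^p\prod_{j=1}^k(1-\beta_j),\qquad
e_k\le\frac{16H^2L(t_k)}{\delta\,(t_k^p-k_0^p)}.
$$

*In particular, $v_k\le\exp(-\Omega(k^{1-p}))$ and $e_k\le O(k^{-p}\log k)$, with constants depending only on $\gamma$, $\delta$, $p$ and $\log|\mathcal A|$.*

*Proof sketch.* See Appendix B.1. The iterate $\pi_k$ is nearly optimal for the signal $\bar\alpha_kr-\bar\lambda_kc$. The error is controlled by the total KL divergence spent so far in any one state. Because $\lambda_k$ grows by a vanishing fraction per step, this total is only $O(\log k)$. ∎

Thus $\beta_k$ acts as a safety bias: the cost bound shrinks by that fraction at each step. With $p=1/2$, reward gap $\epsilon_r$ and cost gap $\epsilon_c$ are reached, and kept, after $\tilde O(\epsilon_r^{-2})+O(\log^2(1/\epsilon_c))$ updates.

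### 5.2 The Price of Safety

The trade-off in Theorem 4 cannot be avoided by tuning the weights or by dropping the trust region. We prove this for a larger class that also permits weight decay and restarts:

$$
\pi_{k+1}\propto\pi_k^{\tau_k}\exp(\alpha_kQ_r^k-\lambda_kQ_c^k),\qquad\tau_k\in[0,1],\quad\alpha_k,\lambda_k\ge0.\tag{5}
$$

**Theorem 5 (Lower Bound).** *For each $\gamma$ there is a countable deterministic MDP with two actions and $V_c^*\equiv0$ with the following property. Consider any run of (5) from the uniform policy such that $e_k\le\gamma/16$ for all $k\ge k_1$. Then there is $C>0$ such that, for all $k\ge k_1$,*

$$
v_k\ \ge\ C\exp\Big(-\frac4\gamma\sum_{j=k_1+1}^ke_j\log\frac{\gamma}{e_j}\Big).
$$

*Proof sketch.* See Appendix B.2. The MDP contains Example 1 at every cost scale. When $\bar\lambda_k/\bar\alpha_k$ grows by a factor $1+t$, some temptation stops being worthwhile. The update at $s_0$ still uses the old policy at $s_1$, so it abandons a safe reward of order $t$. ∎

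The parameters in (5) may be chosen with full knowledge of the MDP. Three consequences follow.

- If $e_k=\tilde O(k^{-p})$ with $p\in(0,1)$, then $v_k\ge\exp(-\tilde O(k^{1-p}))$. This matches Theorem 4 up to logarithmic factors in the exponent.
- If $e_k\to0$, then $v_k\ge e^{-o(k)}$. A fixed fractional cost decrease is therefore incompatible with uniform reward optimality.
- If $e_k=O(k^{-p})$ with $p>1$, then $v_k$ does not tend to zero.

## 6 Discussion

The idealised SB-TRPO update measures progress against the best policy in the true trust region. Its gradient-based approximation measures progress against a Fisher norm, which barely registers safe actions that have become unlikely. This explains Theorem 1. Safety on all finite MDPs requires the cumulative cost weight to dominate the cumulative reward weight, and the angle between the gradients does not record that ratio.

Increasing the ratio has a price, because it penalises useful actions for mistakes made after them. In a fixed finite MDP, Algorithm 1 eventually stops paying that price. When costs occur at all scales, the price recurs at each scale, which gives Theorem 5.

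**Conclusion.** In the tabular, exact-gradient setting, SB-TRPO does not inherit the guarantee of its idealisation. Without damping, a one-line change restores it. For uniform guarantees, a vanishing safety bias attains the optimal exponents amongst weighted natural gradient methods.

**Limitations.** We do not treat neural policies, and the positive results assume undamped natural gradients. Corollary 1 needs estimates at every state–action pair, so it does not cover purely on-policy sampling. Theorems 3 and 4 concern different algorithms, and the latter need not decrease the actual cost at every step. Theorem 5 concerns the worst start state and all late iterates of one run of (5). It does not exclude faster methods for an accuracy fixed in advance.

## A Supplementary Materials for Section 4

### A.1 Preliminaries

Write $\operatorname{sig}(x)=1/(1+e^{-x})$. For any bounded $V$, telescoping gives

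$$
V_f^\pi(s)-V(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t(f+\gamma PV-V)(s_t,a_t)\ \Big|\ s_0=s\Big].\tag{6}
$$

For $V=V_f^{\pi'}$, this is the performance difference lemma (Kakade and Langford, 2002). In particular, if two policies are within total variation $x$ in every state, their values and action-values for $r$ or $c$ differ by at most $H^2x$.

Call $X(s,a)$ *centred* under $\pi$ if $\mathbb E_{a\sim\pi}X(s,a)=0$ in every state. If $X$ is centred and $\pi'\propto\pi e^X$, then

$$
\log\frac{\pi'}{\pi}=X-K,\qquad K(s)=\log\mathbb E_{a\sim\pi}e^{X}=D_{\rm KL}\big(\pi(\cdot\mid s)\|\pi'(\cdot\mid s)\big)\ge0.\tag{7}
$$

**Lemma 1.** *Let $\Delta$ be centred under $\pi_k$, with $\|\Delta\|_k\le\sqrt{2\delta}$ and $\langle A_c^k,\Delta\rangle_k\le-b\sqrt{2\delta}\,\|A_c^k\|_k$ for some $b\in(0,1]$. Then every $\eta\le\min\{1/2,\ b/(2\|\Delta\|_\infty)\}$ passes (2).*

*Proof.* Put $X=\eta\Delta$, so that $|X|\le b/2$ and $|e^X-1-X|\le X^2$. The normaliser $Z=\mathbb E_{\pi_k}e^X$ lies in $[1,1+\mathbb E_{\pi_k}X^2]$. By (7), the average KL divergence is at most $\|X\|_k^2\le\delta$. Next,

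$$
\Big|\frac{e^X-1}{Z}-X\Big|\le X^2+|X|(Z-1)\le b|X|.
$$

Since $A_c^k$ is centred, the second expression in (2) equals $\langle A_c^k,(e^X-1)/Z\rangle_k$. By Cauchy–Schwarz, this is at most $\langle A_c^k,X\rangle_k+b\|A_c^k\|_k\|X\|_k\le0$. ∎

### A.2 Proof of Theorem 1

With damping, let $g_f=(1-\gamma)\nabla J_f$ and $\sigma_f^2=g_f^\top(F+\kappa I)^{-1}g_f$. The two steps are $\pm\sqrt{2\delta}(F+\kappa I)^{-1}g_f/\sigma_f$, and $\chi$ is their cosine in the metric $F+\kappa I$. For $\kappa=0$, the pseudo-inverse recovers Section 3.

**Construction.** There are two actions, and transitions do not depend on them. The initial state is uniform on $n$ states of type C, where action $0$ costs $1$. A corridor then leads to a state T, reached at a time $N$ with $\gamma^N\le1/n$. At T, action $1$ earns reward $1$ and costs $1$. A sink follows, and all other signals are zero. Thus $J_c^*=0$, and the state occupancies satisfy $d_T\le d_C$.

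Let $x_C$ and $x_T$ be the log-odds of action $1$; all C-states agree by symmetry. For $i\in\{C,T\}$, put

$$
F_i=d_i\operatorname{sig}'(x_i),\qquad\phi_i=\frac{2F_i}{2F_i+\kappa},\qquad\psi_i=\phi_iF_i.
$$

With $w=(1,-1)^\top$, the Fisher block at such a state is $F_iww^\top$. The gradient block is $F_iw$ times the difference between the two actions' signals. Hence

$$
\sigma_r^2=\psi_T,\qquad\sigma_c^2=n\psi_C+\psi_T,\qquad\chi=-\sigma_r/\sigma_c.
$$

Put $\alpha=\eta(1-\mu)\sqrt{2\delta}/\sigma_r$ and $\lambda=\eta\mu\sqrt{2\delta}/\sigma_c$. One update adds $\phi_C\lambda$ to $x_C$ and $\phi_T(\alpha-\lambda)$ to $x_T$. If $\kappa>0$, each increment has magnitude at most $B=2\sqrt{\delta/\kappa}$, because $\|\Delta\|_2\le\sqrt{2\delta/\kappa}$. If $\kappa=0$, put $B=0$.

**Part 1.** By continuity, choose $\bar\mu<1$ and $0<\chi_0\le(1-\bar\mu)/2$ such that $\mu(\chi)\le\bar\mu$ whenever $|\chi|\le\chi_0$. In that range, $\lambda\le\alpha/2$. Take $n\ge256e^{2B}/\chi_0^2$. We prove by induction that

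$$
x_C,x_T\ge0,\qquad\omega:=\frac{d_Te^{-x_T}}{d_Ce^{-x_C}}\le4e^B.
$$

This holds initially. For $x\ge0$ we have $\operatorname{sig}'(x)\in[e^{-x}/4,e^{-x}]$, so $F_T/F_C\in[\omega/4,4\omega]$. The map $F_i\mapsto\psi_i$ is increasing, and multiplying its argument by $t\ge1$ multiplies its value by at most $t^2$. Therefore $\psi_T\le256e^{2B}\psi_C$, which gives $|\chi|\le\chi_0$ and $\alpha-\lambda\ge\lambda$.

Both log-odds are thus non-decreasing. If $\kappa=0$ or $\omega\ge4$, then $\phi_T\ge\phi_C$ and $\omega$ does not increase. Otherwise $\omega<4$, and it grows by a factor of at most $e^B$. This completes the induction. Every trajectory visits T, so the violation probability is at least $\operatorname{sig}(x_T)\ge1/2$.

Suppose that $x_T$ stays bounded. Then $F_T$ is bounded away from zero, so each increment $\phi_T(\alpha-\lambda)\ge\phi_T\alpha/2$ is at least a constant times $\eta_k$. This forces $\sum_k\eta_k<\infty$.

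Under the same supposition, $\sigma_c\ge\sigma_r$ is bounded away from zero and $\|\Delta\|_\infty$ is bounded. For SB-TRPO, Lemma 1 applies to the centred direction with $b=\beta\sigma_c$, since $\|A_c^k\|_k\le1$. Thus $\eta_k$ is bounded away from zero, a contradiction. In both stated cases, therefore, $x_T\to\infty$.

**Part 2.** Take $n=1$ and remove the cost at T. The two gradients now have disjoint supports, so $\chi=0$ and $\alpha=0$ throughout. Hence $x_T=0$ forever and $J_r(\pi_k)=J_r^*/2$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *Consider a finite MDP, possibly with state-dependent action sets, and a signal $f$ with maximal value $V^\circ$ and optimal advantage $A^\circ$. From a full-support policy, let*

$$
\pi_{k+1}\propto\pi_k\exp(w_kQ_f^k+\zeta_k),\qquad w_k\ge0,\qquad W_k=\sum_{j<k}w_j\to\infty.
$$

*Suppose that $\sum_{j<k}\big(\zeta_j(s,a)-\mathbb E_{\pi_j}\zeta_j(s,\cdot)\big)=o(W_k)$ for every $(s,a)$. Then $V_f^k\to V^\circ$ and $W_k^{-1}\log\pi_k\to A^\circ$.*

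*Proof.* Let $\bar V_k=W_k^{-1}\sum_{j<k}w_jV_f^j$. The corresponding average of the advantages is $\bar A_k=f+\gamma P\bar V_k-\bar V_k$. Summing (7) gives a function $b_k(s)\ge0$ such that

$$
W_k^{-1}\log\pi_k(a\mid s)=\bar A_k(s,a)-b_k(s)+o(1).\tag{8}
$$

The left side is non-positive, and its mean under $\pi_k$ is at least $-W_k^{-1}\log|\mathcal A|$. Consequently,

$$
\max_a\bar A_k\le b_k+o(1),\qquad\mathbb E_{\pi_k}\bar A_k=b_k+o(1).
$$

By (6) and $b_k\ge0$, the second relation gives $V_f^k\ge\bar V_k+b_k-o(1)$. By the Bellman equation, the first gives

$$
V^\circ\le\bar V_k+b_k+\gamma\|V^\circ-\bar V_k\|_\infty+o(1).
$$

Writing $g_k=\|V^\circ-V_f^k\|_\infty$ and subtracting, we obtain

$$
g_k\le\gamma W_k^{-1}\sum_{j<k}w_jg_j+o(1).
$$

The $g_k$ are bounded and $W_k\to\infty$, so $\limsup g_k\le\gamma\limsup g_k$. Thus $g_k\to0$. It follows that $\bar A_k\to A^\circ$ and $0\le b_k\le V_f^k-\bar V_k+o(1)\to0$. Now use (8). ∎

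Let $\mathcal S^*$ be the set of states reachable from $\rho$ by cost-optimal actions.

**Lemma 3.** *Run (NPG) on a finite MDP, with $\bar\lambda_k\to\infty$ and $\bar\alpha_k=o(\bar\lambda_k)$.*

1. *We have $\bar\lambda_k^{-1}\log\pi_k\to-A_c^*$. For some $\varepsilon>0$, eventually $\|u_k\|_\infty\le e^{-\varepsilon\bar\lambda_k}$.*
2. *Suppose also that $\bar\alpha_k\to\infty$ and $\sum_{j<k}\lambda_j\max_{\mathcal S^*}u_j=o(\bar\alpha_k)$. Then, for some $\varepsilon'>0$, eventually $|J_r(\pi_k)-J_r^*|\le e^{-\varepsilon'\bar\alpha_k}$.*

*Proof.* Apply Lemma 2 with $f=-c$, $w_k=\lambda_k$ and $\zeta_k=\alpha_kQ_r^k$. This gives the first limit. Let $\tilde\pi_k$ be $\pi_k$ conditioned, in each state, on cost-optimal actions. The two policies are exponentially close in $\bar\lambda_k$, and $\tilde\pi_k$ has cost value $V_c^*$. This proves Part 1.

For Part 2, restrict the MDP to $\mathcal S^*$ and cost-optimal actions. There, $Q_c^k(s,a)=V_c^*(s)+\gamma Pu_k(s,a)$, and all successors lie in $\mathcal S^*$. Hence

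$$
\tilde\pi_{k+1}\propto\tilde\pi_k\exp(\alpha_kQ_r^{\tilde\pi_k}+\zeta_k),\qquad
\zeta_k=\alpha_k(Q_r^{\pi_k}-Q_r^{\tilde\pi_k})-\gamma\lambda_kPu_k.
$$

Part 1 and the hypothesis give $\sum_{j<k}\|\zeta_j\|_\infty=o(\bar\alpha_k)$. By Lemma 2, the mass that $\tilde\pi_k$ places on reward-suboptimal actions is exponentially small in $\bar\alpha_k$. The claim follows from the closeness of $\pi_k$ and $\tilde\pi_k$. ∎

*Proof of Theorem 2.* Under (3), Part 1 of Lemma 3 verifies the hypothesis of Part 2. Thus statement 3 implies statement 1, which implies statement 2.

Assume statement 2. In $G(h,m,\xi)$, the log-odds of action $1$ at $s_1$ and at $s_0$ are, respectively,

$$
z_k=m\bar\alpha_k-\xi\bar\lambda_k,\qquad
x_k=\gamma\Big(h\bar\alpha_k+\sum_{j<k}\operatorname{sig}(z_j)(z_{j+1}-z_j)\Big).
$$

The returns are

$$
J_r(\pi_k)=\gamma\operatorname{sig}(x_k)\big(h+m\operatorname{sig}(z_k)\big),\qquad
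J_c(\pi_k)=\gamma\xi\operatorname{sig}(x_k)\operatorname{sig}(z_k),\tag{9}
$$

and $J_r^*=\gamma h$. For $h>0$, asymptotic optimality therefore forces $x_k\to\infty$ and $z_k\to-\infty$.

Take $m=0$. Then $x_k\to\infty$ gives $\bar\alpha_k\to\infty$ and, eventually,

$$
\frac\xi2\sum_{j<k}\lambda_je^{-\xi\bar\lambda_j}\le\xi\sum_{j<k}\lambda_j\operatorname{sig}(z_j)\le h\bar\alpha_k.
$$

As $h>0$ is arbitrary, the last condition in (3) holds for $\varepsilon=\xi\le1$, and hence for all $\varepsilon>0$. Now take $m=1$. For each $\xi$, eventually $\bar\alpha_k\le\xi\bar\lambda_k$, which is the middle condition. ∎

*Proof of Corollary 1.* The estimation errors add a term to $\zeta_j$ in both applications of Lemma 2. After centring under $\pi_j$ or $\tilde\pi_j$, this term is a martingale difference bounded by $2H(\alpha_j+\lambda_j)$. By the Azuma–Hoeffding inequality and Borel–Cantelli, its partial sums are almost surely

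$$
O\Big(\sqrt{\log k\textstyle\sum_{j<k}(\alpha_j+\lambda_j)^2}\Big)=o(\bar\alpha_k).
$$

The proof of sufficiency is otherwise unchanged. ∎

### A.4 Proof of Theorem 3

Let $\alpha^+=(1-\mu)\sqrt{2\delta}/\sigma_r$ and $\lambda^+=\mu\sqrt{2\delta}/\sigma_c$ be the weights of the full step. A trial step has weights $(\alpha,\lambda)=\eta(\alpha^+,\lambda^+)$.

**Step 1: the cost converges.** Since $\sigma_r,\sigma_c\le H$, we have $\alpha^++\lambda^+\ge\sqrt{2\delta}/H$. Also, $\|\Delta\|_\infty\le H(\alpha^++\lambda^+)$. Put $c_0=\min\{\beta,\sqrt{2\delta}\}/(4H)$. By (1) and Lemma 1, every trial with $\alpha+\lambda\le2c_0$ passes. The accepted weights therefore satisfy $\alpha_k+\lambda_k\ge2qc_0$.

Line 2 ensures $\lambda_k\ge M_k\alpha_k$, so $M_k\to\infty$ implies $\bar\alpha_k=o(\bar\lambda_k)$. From now on we use only this consequence of $M_k\to\infty$, which also covers the statement about unmodified SB-TRPO. Eventually $\bar\lambda_k\ge qc_0k$, and Part 1 of Lemma 3 applies.

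**Step 2: the excess cost is of order $\sigma_c^2$.** Let $X=Q_c^k-V_c^*\in[0,H]$ and $\bar u=\mathbb E_{d_k}u_k$. Then $\mathbb E_{\pi_k}X=u_k$ and $A_c^k=X-u_k$, so eventually

$$
\sigma_c^2\le H\bar u\le He^{-\varepsilon\bar\lambda_k}.\tag{10}
$$

For the reverse inequality, let $\Gamma=(I-\gamma P^{\pi_k})^{-1}$, and let $T_y$ be the hitting time of state $y$. The strong Markov property gives

$$
\Gamma(x,y)\le H\,\mathbb E_x\gamma^{T_y},\qquad\Gamma(x,z)\ge\mathbb E_x[\gamma^{T_y}]\,\Gamma(y,z).
$$

Hence $\Gamma^2\le|\mathcal S|H\Gamma$ entrywise. By (6), $u_k=\Gamma b$ with $b=\mathbb E_{\pi_k}A_c^*\ge0$. Since $d_k=(1-\gamma)\rho\Gamma$, we obtain $\bar u\le|\mathcal S|H\,\mathbb E_{d_k}b$.

There are finitely many pairs and $A_c^k\to A_c^*$. So for large $k$, $A_c^*$ is bounded by a constant times $(A_c^k)^2$. Therefore, for a constant $C_1\ge1$ and all large $k$,

$$
\bar u\le C_1\sigma_c^2.\tag{11}
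$$

**Step 3: the reward weights stay bounded below.** Put $a_0=\min\{c_0/(2C_1H),\ \delta/(2H)\}$. We claim that, for large $k$, every trial with $\alpha\le a_0$ passes. If $\lambda\le c_0$, this follows from Step 1. Suppose that $\lambda>c_0$.

Since $-A_c^k\le u_k$, equation (7) bounds the average KL divergence by

$$
\alpha H+\lambda\bar u\le\delta/2+\sqrt{2\delta}\,C_1\sigma_c.
$$

By (10), this is eventually at most $\delta$.

For the cost test, let $\pi^{(t)}\propto\pi_ke^{-tX}$. Since $\pi^{(t)}\ge e^{-tH}\pi_k$, in each state

$$
\frac{d}{dt}\mathbb E_{\pi^{(t)}}X=-\operatorname{Var}_{\pi^{(t)}}X\le-e^{-tH}\operatorname{Var}_{\pi_k}X.
$$

Integrating and using $c_0H\le1/4$ gives $\mathbb E_{\pi^{(\lambda)}}X\le u_k-\frac{c_0}{2}\operatorname{Var}_{\pi_k}X$. The trial policy satisfies $\pi'\le e^{\alpha H}\pi^{(\lambda)}$, and $X\ge0$. By (11),

$$
\mathbb E_{s\sim d_k,a\sim\pi'}X\le e^{a_0H}\Big(1-\frac{c_0}{2C_1}\Big)\bar u\le\bar u.
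$$

This is the cost test in (2), so the claim holds.

Finally, $\mu_\beta\le(1+\beta)/2$, and therefore

$$
\alpha^+\ge\sqrt{2\delta}\min\Big\{\frac{1-\beta}{2H},\ \frac1{H+M_k\sigma_c}\Big\}.
$$

By (10) and $M_k\le e^{o(k)}$, we have $M_k\sigma_c\to0$. Thus $\alpha_k\ge q\min\{a_0,\alpha^+\}$ is eventually bounded away from zero. Hence $\bar\alpha_k=\Omega(k)$ and $\bar\lambda_k=\omega(k)$.

**Step 4: the reward converges.** By Part 1 of Lemma 3, each cost-optimal action has probability at least $e^{-o(\bar\lambda_k)}$. Following a fixed path to $s\in\mathcal S^*$ gives $d_k(s)\ge e^{-o(\bar\lambda_k)}$. By (10) and (11),

$$
\lambda_ku_k(s)\le\frac{\sqrt{2\delta}}{\sigma_c}\cdot\frac{\bar u}{d_k(s)}\le\sqrt{2\delta}\,C_1\sigma_c\,e^{o(\bar\lambda_k)}\to0.
$$

Thus $\sum_{j<k}\lambda_j\max_{\mathcal S^*}u_j=o(k)=o(\bar\alpha_k)$. Lemma 3 gives both stated rates. ∎

## B Supplementary Materials for Section 5

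### B.1 Proof of Theorem 4

Let $f_j=\alpha_jr-\lambda_jc$ and $K_j(s)=D_{\rm KL}(\pi_j(\cdot\mid s)\|\pi_{j+1}(\cdot\mid s))$. Put

$$
E_k=\sum_{j<k}K_j,\qquad B_k=H\big(\log|\mathcal A|+\|E_k\|_\infty\big).
$$

The numbers $B_k$ are finite and non-decreasing. Inequalities between functions below hold in every state.

**Step 1: average and last-iterate bounds.** Summing (7) gives $\sum_{j<k}A_{f_j}^j=\log(\pi_k/\pi_0)+E_k$. By (6), every policy $\pi$ satisfies

$$
\sum_{j<k}\big(V_{f_j}^\pi-V_{f_j}^j\big)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big(\log\frac{\pi_k}{\pi_0}+E_k\Big)(s_t,a_t).
$$

For $\pi=\pi^*$, the right side is at most $B_k$. For $\pi=\pi_k$, it is non-negative. The first fact, and the difference of the two, give

$$
\sum_{j<k}(\lambda_ju_j-H\alpha_j)\le B_k,\qquad
\bar\alpha_k(V_r^*-V_r^k)+\bar\lambda_ku_k\le B_k.\tag{12}
$$

**Step 2: the total KL divergence is logarithmic.** By (7), $\mathbb E_{\pi_{j+1}}A_{f_j}^j\ge K_j\ge0$. Thus (6) gives

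$$
K_j\le\alpha_j(V_r^{j+1}-V_r^j)+\lambda_j(u_j-u_{j+1}).
$$

We use Abel's inequality: if $b_j\ge0$ is non-increasing and all partial sums of $y_j$ are at most $B$, then $\sum_jb_jy_j\le b_0B$. The $\alpha_j$ are non-increasing, so the reward terms sum to at most $H\alpha_0$. Since $\lambda_j-\lambda_{j-1}=\beta_j\lambda_j$, summation by parts gives

$$
\begin{aligned}
E_k&\le H(\alpha_0+\lambda_0)+\sum_{j<k}\beta_j\lambda_ju_j\\
&\le H(\alpha_0+\lambda_0)+H\sum_{j<k}\beta_j\alpha_j+\beta_0B_k.
\end{aligned}
$$

The second line applies Abel's inequality to the first bound in (12).

By concavity of $t^p$, we have $H\alpha_j\le\delta/8$ and $H\beta_j\alpha_j\le1/t_j$. The choice of $k_0$ gives $H\lambda_0=H\beta_0\le1/14$. Hence $\|E_k\|_\infty\le1+\log t_k+\beta_0B_k$, and rearranging yields

$$
B_k\le2HL(t_k).\tag{13}
$$

The reward bound now follows from (12), since $\bar\alpha_k=\delta(t_k^p-k_0^p)/(8H)$.

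**Step 3: cost and trust region.** We have $\lambda_k\le2\lambda_{k-1}$ and $\beta_k^{-1}-\beta_{k-1}^{-1}\le1$. Therefore

$$
\frac{\lambda_k}{\beta_k}-\frac{\lambda_{k-1}}{\beta_{k-1}}
=\lambda_k+\lambda_{k-1}\big(\beta_k^{-1}-\beta_{k-1}^{-1}\big)\le3\lambda_{k-1},
$$

so $\lambda_k\le\beta_k(1+3\bar\lambda_k)$. By (12), $\bar\lambda_ku_k\le H\bar\alpha_k+B_k$. Together with (13) and $u_k\le H$, this gives

$$
\lambda_ku_k\le\beta_k(H+3H\bar\alpha_k+3B_k)\le\frac{3\delta}{8}+7H\beta_kL(t_k)\le\frac{7\delta}{8}.
$$

Thus $v_k\le1/\lambda_k=k_0^p\prod_{j=1}^k(1-\beta_j)$. Finally, (7) and $-A_c^k\le u_k$ give $K_k\le H\alpha_k+\lambda_ku_k\le\delta$. ∎

### B.2 Proof of Theorem 5

Take the disjoint union of the MDPs $G(h,m,\xi)$ with rational parameters. For a fixed run and iterate, the values are continuous in $(h,m,\xi)$. We may therefore use real parameters when bounding $e_k$ and $v_k$ from below.

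For (5), define $\bar\alpha_{k+1}=\tau_k\bar\alpha_k+\alpha_k$ with $\bar\alpha_0=0$, and similarly $\bar\lambda_k$. The log-odds at $s_1$ and $s_0$ are

$$
z_k=m\bar\alpha_k-\xi\bar\lambda_k,\qquad x_k=\gamma(h\bar\alpha_k+Y_k),
$$

where $y_k=\operatorname{sig}(z_k)$, $Y_0=0$ and $Y_{k+1}=\tau_kY_k+y_k(z_{k+1}-\tau_kz_k)$.

Let $\operatorname{Ent}$ be the binary entropy. Recall that $\log(1+e^z)=\max_{y\in[0,1]}\{yz+\operatorname{Ent}(y)\}$, with the maximum at $y=\operatorname{sig}(z)$. By induction, $Y_k\le\log(1+e^{z_k})$, because this inequality implies

$$
Y_{k+1}\le y_kz_{k+1}+\tau_k\operatorname{Ent}(y_k)\le\log(1+e^{z_{k+1}}).\tag{14}
$$

Write $\epsilon_k=e_k/\gamma$, and let $k\ge k_1$.

**Small reward gaps require large reward weights.** Take $m=0$ and $h=1/\max\{1,\bar\alpha_k\}$. Then $Y_k\le0$ and $x_k\le1$, so (9) gives $\epsilon_k\ge h\operatorname{sig}(-1)\ge h/4$. Since $\epsilon_k\le1/16$, we conclude that

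$$
\bar\alpha_k\ge\frac1{4\epsilon_k}.\tag{15}
$$

**Small cost gaps require a large ratio.** Put $\ell_k=\max\{1,\bar\lambda_k/\bar\alpha_k\}$. Take $m=1$ and $\xi=1/\ell_k$. Then $y_k\ge1/2$, and the cost from $s_1$ gives

$$
v_k\ge\frac1{2\ell_k}.\tag{16}
$$

**The ratio cannot grow quickly.** Suppose that $\ell_{k+1}=(1+t)\ell_k$ with $t>0$. Keep $m=1$ and $\xi=1/\ell_k$, so that $z_{k+1}=-t\bar\alpha_{k+1}$. Choose $h=\min\{1,t/2\}$. By (14),

$$
x_{k+1}\le\gamma\big((h-t/2)\bar\alpha_{k+1}+\log2\big)\le\log2.
$$

Thus $\operatorname{sig}(x_{k+1})\le2/3$. With $\epsilon=\epsilon_{k+1}$, equation (9) gives

$$
\epsilon\ge h-\tfrac23\big(h+e^{-t\bar\alpha_{k+1}}\big).
$$

Suppose that $t\ge4\epsilon\log(1/\epsilon)$. By (15), the exponential is at most $\epsilon$, so $h\le5\epsilon<1$. Then $t=2h\le10\epsilon$, which contradicts $t\ge4\epsilon\log16$. Consequently, in all cases,

$$
\log\ell_{k+1}-\log\ell_k\le4\epsilon_{k+1}\log(1/\epsilon_{k+1}).
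$$

Summing from $k_1$ and applying (16) proves the theorem, with $C=1/(2\ell_{k_1})$. ∎
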